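# Criticality without Fine-Tuning in Flat Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that power-law decay of mutual information requires neither a hierarchical architecture nor a critical point. In three, four and five space dimensions we construct open sets of probabilistic cellular automata, with eight symbols, large but finite range and strictly positive transition probabilities, that evolve from a blank state to a mixing stationary state with power-law correlations. In three dimensions the equal-time mutual information can be given any exponent between 4 and 6, and the susceptibility diverges. In five dimensions the sequence of symbols at a single cell can be given any exponent between 0 and 2. Exponents are prescribed up to an arbitrarily small tolerance $\eta$: the upper bound holds at all large separations, and the matching lower bound at some separation in every window $[r,r^{1+\eta}]$ with $r$ large. Because the sets are open, these critical phases survive every sufficiently small change of the transition table. They rely on no conservation law, internal symmetry or quenched disorder.

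## I. Introduction

Correlations in a noisy system with short-range interactions usually decay exponentially. Power laws appear at critical points, but reaching a critical point takes tuning, and power laws are common in data that nobody has tuned. Lin and Tegmark [1] measured them in text, music and DNA and proposed a geometric explanation. In a Bayesian network, they argued, mutual information generically decays exponentially with the *causal distance* $\Delta$, the length of the shortest route through a common ancestor. A tree makes $\Delta$ logarithmic in the separation, which turns this exponential into a power law. Hierarchical architectures do yield power laws without tuning [1–3], and measured power laws are now often read as evidence of hierarchy (see [4] for a critical account).

Can a network with no shortcuts do the same? This is also the question behind self-organized criticality [5]. The familiar routes to untuned power laws on a lattice each need a special ingredient: a conservation law [6, 7], a broken continuous symmetry, possibly time translation [8], or quenched disorder [9]. Bonachela and Muñoz [10] examined the leading non-conserving candidates, such as forest-fire and earthquake models, and concluded that they are not critical without tuning.

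The closest rigorous results point the same way. Toom [11] proved that a binary monotone automaton that erases finite islands is stable under weak noise. De Maere and Ponselet [12] showed, under a decoupling assumption on the noise, that its stable phase has exponentially decaying correlations. With more symbols, erosion can be slower [13], and Gács and Törmä [14] characterized stability in one dimension. Fault-tolerant automata [15, 16] can protect a pattern, so a power law can be written into their initial condition. We know of no earlier proof that a blank initial condition leads to power-law correlations on an open set of translation-invariant local rules.

Here we give one. The last step of our mechanism is old: exponentially rare causes with exponentially large effects produce a power law [1, 17]. The work lies in showing that a local rule can amplify rare errors exponentially without also amplifying the ordinary noise around them.

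In Section II we state the main theorem. In Section III we define the rule, explain its exponent, and reduce the theorem to two estimates. Section IV discusses the result and its limits. The estimates are proved in the appendices.

## II. Flat does not imply exponential decay

Let $D=d+1$ and regard the last coordinate of $\mathbb Z^D$ as time. We write $\tau$ for the unit time vector, $\|\cdot\|$ for the maximum norm and $B(z,r)$ for a closed ball.

A *flat network* of range $W$ has a random symbol $X_z$ at each site $z\in\mathbb Z^D$. The parents of $z$ are the sites one time step earlier within distance $W$. A single table $\mathbf P$ gives the law of every $X_z$ given its parents. This is a probabilistic cellular automaton on $\mathbb Z^d$. It has no shortcuts, since

$$\|z-z'\|/W\le \Delta(z,z')\le 3\|z-z'\|.$$

For a fixed range and alphabet, the tables form a finite product of simplices, with its usual topology. We start the network *blank*, with the symbol $0$ everywhere at time $t_*$, and let $t_*\to-\infty$. A *coordinate sublattice* is one spanned by some of the coordinate axes, such as all of space or the time axis.

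**Theorem 1.** *Let $d\in\{3,4,5\}$, $5-d<\theta<d+1$ and $\eta>0$. There are a range $W$ and a nonempty open set of tables on eight symbols, all with strictly positive entries, such that the following holds for every table in the set. The network started blank converges in law to a field $X$ that is invariant and mixing under translations of $\mathbb Z^D$. Write $I(z)=I(X_0,X_z)$, and let $V$ be any coordinate sublattice of dimension $m>\theta$. Then:*

1. *$I(z)\le\|z\|^{-2\theta+\eta}$ for all sufficiently large $z\in\mathbb Z^D$.*
2. *For every sufficiently large $r$, some $z\in V$ with $r\le\|z\|\le r^{1+\eta}$ has $I(z)\ge r^{-2\theta-\eta}$.*
3. *There is a $\{0,1\}$-valued function of the symbol whose sum over $V\cap B(0,r)$ has variance between $r^{2m-\theta-\eta}$ and $r^{2m-\theta+\eta}$ for all sufficiently large $r$. In particular its susceptibility, the variance per site, diverges.*

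For $d=3$, $2<\theta<3$ and $V=\mathbb Z^3$, this is a stable critical phase in ordinary space. For $d=5$, $0<\theta<1$ and $V$ the time axis, one cell emits a stationary sequence whose mutual information exponent $2\theta$ can be placed anywhere in $(0,2)$. That range includes the value $1/2$ of the critical Ising slice used for comparison in [1].

**Corollary.** *On an open set of flat networks in three space dimensions, the state reached from blank has mutual information that tends to zero with the causal distance, but is not bounded by any decaying exponential of it.*

The exponential law in [1] was derived by neglecting long paths, with the caveat that exponentially many paths could spoil it. The corollary shows that this can happen throughout a phase.

## III. Power laws from a lattice rule

### A. A three-bit model

Write a site as $z=(h,w,u)$, with $h\in\mathbb Z$, $w\in\mathbb Z^{d-3}$ and $u=(x,y,t)\in\mathbb Z^3$. Fixing $(h,w)$ gives a *sheet*, and $u$ is the *lateral* position in it. For $d=3$ there is no $w$.

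For a spatial unit vector $e$ and a finite set $J$ of spatial vectors perpendicular to it, define an operation on binary fields $Y$ by

$$(\mathcal S_{e,J}Y)(z)=\Big[\bigvee_{v\in J}Y(z-\tau-e+v)\Big]\wedge\Big[\bigvee_{v\in J}Y(z-\tau+e+v)\Big].\tag{1}$$

An island of ones shrinks along $e$ and spreads along $J$. An island of zeros does the reverse, so islands of both kinds disappear. This is an eroder of Toom's type [11], similar to the squeezing rules of [18].

Let $M$ be a large multiple of 16 and let $W=M\lceil\ln M\rceil$. Put

$$J_{\mathsf a}=\{-3,\dots,3\}Me_y,\qquad J_{\mathsf b}=\{-3,\dots,3\}e_x,$$

and let $J_{\mathsf c}$ be the cube $\{-3,\dots,3\}^{d-2}$ in the $(h,w)$ directions. A symbol is a triple of bits $(\mathsf a,\mathsf b,\mathsf c)$, and blank is $000$. The noiseless rule is

$$\begin{aligned}
\mathsf a(z)&=(\mathcal S_{e_x,J_{\mathsf a}}\mathsf a)(z)\ \vee\ \mathsf g(z),\\
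\mathsf b(z)&=(\mathcal S_{e_y,J_{\mathsf b}}\mathsf b)(z)\ \vee \bigvee_{|i|,|j|\le W}\mathsf a(z-\tau+ie_x+je_y),\\
\mathsf c(z)&=(\mathcal S_{e_y,J_{\mathsf c}}\mathsf c)(z)\ \vee\ \mathsf b(z-\tau),
\end{aligned}\tag{2}$$

where the *gate* is

$$\mathsf g(z)=\mathsf b(z-\tau-e_h)\wedge\mathsf b(z-\tau)\wedge\mathsf b(z-\tau+e_h).\tag{3}$$

The rule is monotone, has range $W$, and fixes the blank configuration.

### B. Where the exponent comes from

This subsection is heuristic. Suppose that the gate of a sheet is open on a lateral cube of size $L$. The bit $\mathsf a$ stretches this pulse to length about $ML$. The bit $\mathsf b$ then needs time $ML$ to erode it, and meanwhile fills a lateral cube of size about $ML$. If both neighboring sheets have done the same, the gate opens on the larger cube and the cycle repeats. Each cycle multiplies the size by $M$ and uses up one sheet at each end of the stack.

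Thus $2k+1$ errors in consecutive sheets, aligned to within about $M$, set off a burst of size $r\approx M^k$. The bit $\mathsf c$ spreads the burst over a $D$-dimensional cube. If errors have probability $M^{-\beta}$, such stacks occur at rate roughly $(M^{3-\beta})^{2k}=r^{-2(\beta-3)}$ per site. Two sites at distance $r$ then share a burst with probability about $r^{-\theta}$, where

$$\theta=2(\beta-3)-D.\tag{4}$$

This estimate leaves out the feedback. A burst contains a number of ordinary errors that is exponential in the number that started it. Those errors can thicken it, widen it, or join it to another burst, and every gain is amplified again. The next theorem says that for $\beta>6$ the estimate is nevertheless essentially right.

**Theorem 2.** *Let $d\in\{3,4,5\}$, $\beta>6$ and $0<\delta<(\beta-6)/2$, and define $\theta$ by (4). Let $M$ be a sufficiently large multiple of 16. Consider any table of range $W$ in which, for every configuration of the parents, each of the seven symbols other than the output of (2) has probability in*

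$$\big(M^{-\beta-\delta},\,M^{-\beta+\delta}\big).\tag{5}$$

*Then the following hold, with a constant $C_M$ independent of $z$, $r$ and $F$.*

*(a) The network started blank converges in law to a translation-invariant mixing field $X$ with $\mathbb E\,\mathsf c(0)\le1/10$. For all symbols $i,j$ and all $z\neq0$,*

$$\big|\Pr(X_0=i,X_z=j)-\Pr(X_0=i)\Pr(X_z=j)\big|\le C_M\|z\|^{-\theta+4\delta}.$$

*(b) For every $r\ge1$ and every nonempty $F\subset B(0,r)$,*

$$\Pr\big(\mathsf c=1\text{ on at least }9/10\text{ of }F\big)\ge C_M^{-1}r^{-\theta-4\delta}.$$

Within the interval (5), the error probabilities may depend on the parents in any way. In particular, the noisy rule need not be monotone.

### C. From bursts to mutual information

*Proof of Theorem 1.* Take $\beta=(\theta+d+7)/2$, which exceeds 6, and take $\delta$ small. Condition (5) defines a nonempty open set of positive tables.

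Measured in nats, mutual information is at most the rational mutual information of [1], by $\ln x\le x-1$. In the obvious notation,

$$I\le I_R=\sum_{i,j}\frac{(P_{ij}-P_iP_j)^2}{P_iP_j}.$$

Every $P_i$ is at least $M^{-\beta-\delta}$, so Theorem 2(a) gives part 1.

Let $\rho(z)=\operatorname{Cov}(\mathsf c(0),\mathsf c(z))$ and $F=V\cap B(0,R)$. By Theorem 2, the sum $\sum_F\mathsf c$ exceeds its mean by at least $0.8|F|$ with probability at least $C_M^{-1}R^{-\theta-4\delta}$. Its variance is therefore at least a constant times $R^{2m-\theta-4\delta}$. Summing the bound in (a) shows that it is at most a constant times $R^{2m-\theta+4\delta}$. This gives part 3.

For large $R$, the variance bound also gives

$$\sum_{z\in V,\ \|z\|\le R}|\rho(z)|\ge \text{const}\cdot R^{m-\theta-4\delta}.$$

The terms with $\|z\|<r$ contribute $O(r^{m-\theta+4\delta})$. Let $R$ be a large constant times $r^{(m-\theta+4\delta)/(m-\theta-4\delta)}$. Then some $z\in V$ with $r\le\|z\|\le R$ has $|\rho(z)|\ge\text{const}\cdot R^{-\theta-4\delta}$. Pinsker's inequality gives $I(z)\ge2\rho(z)^2$, and part 2 follows when $\delta$ is small enough. ∎

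## IV. Discussion

In the models of [1], the hierarchy is supplied in advance, as a tree or as recurrent layers whose memory times grow exponentially with depth. In our network every site has the same table. A hierarchy appears wherever errors happen to stack up, its depth is set by the thickness of the stack, and it disappears with the burst. This bears on three questions.

1. *Does a robust power law reveal a hierarchical network?* Not by itself. The sequences of Theorem 1 come from a network in which causal distance is proportional to separation.
2. *Does untuned criticality need a conservation law?* Not if criticality means power-law correlations and a divergent susceptibility. In our tables every local transition has positive probability, and there is no limit of slow driving.
3. *Are the exponents universal?* No. Theorem 2 holds for all large $M$, so one rule serves finitely many windows (5) at once. Its decay rate changes with the noise strength according to (4), within the stated tolerance.

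The result has limits. The range $W$ is very large, and we have not tried to reduce it. We study only the state reached from blank and do not claim that it is the only stationary state. We do not prove that an exact exponent exists, that the lower bound holds at every separation, or that there is finite-size scaling in the sense of [10]. Nor do we suggest that natural language is produced this way. We leave open whether a stable critical phase exists in one or two space dimensions.

## Appendix A: Tours

This appendix collects two tools. The first adapts the two-charge form of Toom's contour argument [11, 19] to sources of arbitrary size. The second is in the spirit of estimates for greedy lattice animals [20] and Boolean percolation [21].

Let $S$ be a set of points in a metric space, each with a radius $s(v)\ge1$. A *tour at $z$* is a nonempty sequence $v_1,\dots,v_m$ in $S$ with

$$\operatorname{dist}(v_i,v_j)>\max\{s(v_i),s(v_j)\}\qquad(i\ne j).$$

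Its *weight* is $\sum_i s(v_i)$. Its *length* is that of the closed polygon $z,v_1,\dots,v_m,z$. It is a *$\kappa$-tour*, for $\kappa\ge1$, if its length is at most $\kappa$ times its weight. Every $v_i$ lies within half the length of $z$. Moving $z$ by a distance $\ell$ turns a $\kappa$-tour into a $(\kappa+2\ell)$-tour.

**Lemma 1.**

*(a) Let $S\subset Y$ be sets of sites whose times are bounded below. Fix a norm $|\cdot|$, numbers $\lambda,\varrho\ge1$, and a linear function $\phi$ with $|\phi(v)|\le\lambda|v|$. Suppose that every $z\in Y\setminus S$ has two earlier sites $z^\pm\in Y$ within distance $\varrho$ such that $\phi(z^\pm)=\phi(z)\pm1$. Then, whatever the radii, every $z\in Y$ has a $4(1+\lambda)\varrho$-tour in $S$.*

*(b) If $v_0,\dots,v_n\in S$ and $\operatorname{dist}(v_i,v_{i+1})\le s(v_i)$ for all $i<n$, then some of these points form an 8-tour at $v_0$ of weight at least $\operatorname{dist}(v_0,v_n)/4$.*

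*(c) Suppose that each $v\in S$ has a $\kappa'$-tour in a set $S'$, of length $\ell(v)$ and weight $\omega(v)$, and put $s(v)=\ell(v)+2\omega(v)$. Then a $\kappa$-tour at $z$ in $S$ of weight $\sigma$ yields a $4\kappa\kappa'$-tour at $z$ in $S'$ of weight at least $\sigma/(3\kappa')$.*

*Proof.* We first describe how to *thin* a finite sequence in $S$. Go through its points in order of decreasing radius, keeping a point if it lies outside the balls of all points already kept. Each point $v$ then has a kept representative $\hat v$ with $s(\hat v)\ge s(v)$ and $\operatorname{dist}(v,\hat v)\le s(\hat v)$. Replace each point by its representative and erase loops. The result satisfies the separation condition. Its ends represent the original ends, and each consecutive pair represents an originally consecutive pair.

(a) The function $\psi(v)=\phi(v)+|v|/\varrho$ is subadditive and at most $2\lambda|v|$. We claim that each $z\in Y$ has a sequence $v_1,\dots,v_m$ in $S$ with

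$$\psi(v_1-z)\le0,\qquad\psi(v_{i+1}-v_i)\le4,\qquad\psi(z-v_m)\le0.$$

For $z\in S$, take $z$ alone. Otherwise use induction on time, and follow the sequence of $z^-$ by that of $z^+$. This works because $\psi(z^--z)\le0$, $\psi(z^+-z^-)\le4$ and $\psi(z-z^+)\le0$.

Now thin the sequence, and let $\sigma$ be the resulting weight. Each endpoint $\hat v$ adds at most $2\lambda s(\hat v)$ to the bound for a step. So the sum of $\psi$ around the closed polygon is at most $4\sigma+4\lambda\sigma$. The sum of $\phi$ around it is zero, which gives the bound on the length.

(b) After thinning, the polygon from $v_0$ through the representatives to $v_n$ has length at most four times their weight. Closing it at most doubles the length.

(c) Replace each point of the given tour by its own tour. Points coming from distinct $v$ and $v'$ are at distance greater than

$$\tfrac12\big(s(v)+s(v')-\ell(v)-\ell(v')\big)=\omega(v)+\omega(v'),$$

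so they are separated. The new weight is $\sum\omega\ge\sigma/(3\kappa')$. The new length is at most $\kappa\sigma+\sum\ell\le4\kappa\kappa'\sum\omega$. ∎

For the second tool, assume that for each $s\ge1$ the space is partitioned into *$s$-cells* of diameter at most $s/4$, and that a ball of radius $R$ meets at most $C_0(1+R/s)^\nu$ of them. Boxes give such partitions of $\mathbb Z^n$, with $\nu=n$. They also do so for $\mathbb Z\times\mathbb Z^3$ with the metric

$$\max\{|h-h'|,\ \|u-u'\|^\varepsilon\},\qquad0<\varepsilon\le1,\tag{A1}$$

with $\nu=1+3/\varepsilon$.

Attach independent random variables to the points. Let $s_k=s_0H^k$ with $s_0\ge 1$, and let $E(v,k)$ be an event determined by the variables in $B(v,s_k/4)$. Consider tours in which a point $v$ may carry the radius $s_k$ only if $E(v,k)$ occurs. Such a tour has *rank $j$* if its weight $\sigma$ lies in $[s_j,s_{j+1})$. It is *$N$-diffuse* if no radius exceeds $\sigma/N$.

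**Lemma 2.** *Let $\gamma>0$ and $N\ge1$, and let $H$ be sufficiently large in terms of $C_0,\nu,\gamma,N$. Suppose that for every $k\le j$ and every $s_k$-cell $Q$,*

$$\Pr\Big(\bigcup_{v\in Q}E(v,k)\Big)\le\kappa^{-\nu}H^{-\gamma(k+1)}.$$

*Then a given point has an $N$-diffuse $\kappa$-tour of rank $j$ with probability at most $H^{-\gamma N(j+1)/9}$.*

*Proof.* The numbers $\pi_k=2^{-\min(k,j-k)}/4$, for $0\le k\le j$, sum to at most 1. So for some $k$, the number $n$ of tour points of radius $s_k$ satisfies $ns_k\ge\pi_k\sigma$. When $H\ge4N$, this gives

$$n\ge\tfrac14\,2^{-(j-k)}\max\{N,H^{j-k}\}\ge\tfrac14N(j-k+1).$$

Put $\ell=\kappa/\pi_k$. The polygon through these $n$ points has length at most $n\ell s_k$. The number of possible sequences of cells containing them is therefore at most

$$e^n\Big(\sup_{Q'}\sum_Qe^{-\operatorname{dist}(Q',Q)/(\ell s_k)}\Big)^n\le(C\ell^\nu)^n,$$

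where $C$ depends only on $C_0$ and $\nu$.

The points are more than $s_k$ apart, so the events of their cells depend on disjoint sets of variables. The probability for given $k$ and $n$ is thus at most

$$\big(C4^\nu2^{\nu k}H^{-\gamma(k+1)}\big)^n\le H^{-\gamma(k+1)n/2}.$$

Sum over $n$ and $k$, using $(k+1)(j-k+1)\ge j+1$. The total is at most $2(j+1)H^{-\gamma N(j+1)/8}$, which is below the claimed bound for large $H$. ∎

## Appendix B: Chains of faults

From now on we assume the hypotheses of Theorem 2. Constants $C$ may depend on $d,\beta,\delta$ but not on $M$. Constants $C_M$ may also depend on $M$.

### 1. The noise

Put $q=M^{-\beta-\delta}$ and $p=7M^{-\beta+\delta}$. Declare each site a *seed* with probability $q$ and a *glitch* with probability $2p$, and give it a uniform random variable. All these choices are independent.

A seed writes $111$. A site that is neither a seed nor a glitch follows (2). Any other site uses its uniform variable to sample from the remaining part of the table. This is possible because every row of the table dominates

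$$q\,\delta_{111}+(1-q)(1-2p)\,\delta_{\text{output of (2)}}.$$

A *fault* is a seed or a glitch. Faults are independent and have probability at most $3p$.

The *upper process* starts blank at time $t_*$, writes $111$ at every fault, and follows (2) elsewhere. By monotonicity it dominates the network. In Appendices B and C, an $\mathsf a$-site is a site where $\mathsf a=1$ in the upper process, and similarly for $\mathsf b,\mathsf c,\mathsf g$. All estimates are uniform in $t_*$.

The bits $\mathsf a,\mathsf b$ of the upper process do not couple different values of $w$. We therefore fix $w$ and write sites as $(h,u)$. Set

$$\alpha=\beta-3-2\delta>3,\qquad\gamma=\min\Big\{1,\frac{\alpha-3}3\Big\},\qquad\Gamma=\frac{4\alpha}{\alpha-3},\qquad N=\frac{9(44+41\alpha)}\gamma,$$

$$\kappa=300W,\qquad\Lambda=16\kappa N\Gamma,\qquad s_k=16\Gamma\Lambda^k.$$

Since $\Lambda=O(M\ln M)$, for large $M$ we have

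$$3p\le\Lambda^{-3-\alpha}/4000.\tag{B1}$$

### 2. Obstacles and chains

We will explain every $\mathsf b$-site by a chain of faults that crosses its sheet. A chain may jump laterally, but pays for a jump of length about $\Lambda^{v+1}$ by recrossing $v$ sheets. Rare lateral accumulations of faults are treated as single larger faults, as in multiscale arguments such as [16].

An *obstacle* is a triple $o=(h_o,u_o,K_o)$, with center $(h_o,u_o)$ and integer *order* $K_o\ge0$. Its *span* is the interval of sheets

$$[l(o),r(o)]=[h_o-2K_o,\ h_o+2K_o].$$

Its *support* is its center if $K_o=0$. Otherwise its support is $[h_o-K_o/2,h_o+K_o/2]\times B(u_o,\Lambda^{K_o})$.

Put $v(o,o')=r(o)-l(o')+1$. We say that $o$ *links to* $o'$ if

$$h_{o'}-K_{o'}\le h_o+K_o+1\qquad\text{and}\qquad\|u_o-u_{o'}\|\le2\Lambda^{v(o,o')+1}.\tag{B2}$$

The first condition implies $v(o,o')\ge0$.

A *chain* is a sequence $o_1,\dots,o_m$ of *present* obstacles (defined next) with pairwise disjoint supports, each linking to the following one. Write $v_i=v(o_i,o_{i+1})$. The *gain* $G$ and *size* $T$ of the chain are

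$$G=r(o_m)-l(o_1)+1,\qquad T=\sum_i(4K_{o_i}+1)=G+\sum_{i<m}v_i.$$

Presence is defined recursively, together with an auxiliary notion.

- An obstacle of order 0 is present if its center is a fault. A site is *0-suspect* if it is a fault.
- For $k\ge1$, the site $(h,u)$ is *$k$-suspect* if there is a chain with either $G\ge k$, or $G\ge1$ and $T\ge\Gamma k/4$, all of whose obstacles have order less than $k$, span inside $[h-5k,h+5k]$ and lateral position in $B(u,3\Gamma\Lambda^k)$.
- An obstacle $(h,u,K)$ with $K\ge1$ is present if $K=10(j+1)$ for an integer $j\ge0$ and $u$ has an $N$-diffuse $\kappa$-tour of rank $j$ in sheet $h$. Here a site may carry the radius $s_k$ only if it is $k$-suspect.

The recursion is well founded, because a tour of rank $j$ uses only $k\le j$. All these definitions are unchanged if we reflect $h$ and reverse chains.

**Lemma 3.** *For large $M$:*

*(a) The presence of an obstacle of order $K$ is determined by the faults in its support, and has probability at most $\Lambda^{-3}(\Lambda^{-\alpha}/4000)^{4K+1}$.*

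*(b) Let $G_0\ge1$. The probability that some chain with $G\ge G_0$ and $T\ge T_0$ has its first obstacle centered at a given site is at most $\Lambda^{-3-3G_0-(\alpha-3)T_0}$. The same holds for the last obstacle. Since $T\ge G$, one may always take $T_0=G_0$.*

*(c) Whether $(h,u)$ is $k$-suspect is determined by the faults in $[h-5k,h+5k]\times B(u,s_k/4)$. A given $s_k$-cell of a sheet contains a $k$-suspect site with probability at most $\Lambda^{-3-\gamma(k+1)}$.*

*Proof.* We show that (a) for orders below $K$ implies (b) for chains of such obstacles, then (c) for $k\le K$, and then (a) for order $K$. For order 0, part (a) is (B1).

For (b), fix $G\ge1$ and $T$. There are at most $2^T$ choices for the sequence of orders and at most $4^T$ for the $v_i$. These choices determine all the $h_{o_i}$. Each link leaves at most $125\Lambda^{3v_i+3}$ lateral positions. Disjoint supports make the obstacles independent. The probability is thus at most

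$$8^T\,125^T\,\Lambda^{3(T-G)+3(m-1)}\,\Lambda^{-3m}\big(\Lambda^{-\alpha}/4000\big)^T=4^{-T}\Lambda^{-3-3G-(\alpha-3)T},$$

in which $m$ cancels. Now sum over $G$ and $T$, using $\sum_TT4^{-T}<1$.

For (c), the stated region contains all relevant supports. When $k\ge1$, there are at most $Ck\Lambda^{3k}$ possible first centers for a given cell. By (b) and the choice of $\Gamma$, each contributes at most $2\Lambda^{-3-\alpha k}$. The total is at most $\Lambda^{-3-\gamma(k+1)}$ for large $\Lambda$. When $k=0$, use (B1).

For (a), let $K=10(j+1)$. The tour depends only on faults within $5j$ sheets and lateral distance $\kappa s_{j+1}/2+s_j/4\le\Lambda^{j+2}$. These lie in the support. Apply Lemma 2 in $\mathbb Z^3$ with $H=\Lambda$, attaching to each lateral position the whole column of faults over it. Its hypothesis follows from (c), since $\kappa\le\Lambda$. The resulting bound is $\Lambda^{-(44+41\alpha)(j+1)}$, which suffices once $\Lambda\ge4000$. ∎

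### 3. Every $\mathsf b$-site has a chain

Call $(h,u)$ *$k$-flagged* if it is the center of a present obstacle of order $k$, or if some $(h,u')$ with $\|u-u'\|\le\Lambda^{k+1}/2$ is $k$-suspect.

**Lemma 4.** *Almost surely, every $\mathsf b$-site $(h,u)$ has a level $k\ge0$ such that:*

*(i) the site is $k$-flagged;*

*(ii) some chain of gain at least $2k+1$ has its first or last obstacle centered in $[h-k,h+k]\times B(u,\Lambda^{k+1})$.*

Property (i) is local and will supply independence. Property (ii) will supply the sharp exponent.

*Proof.* Say that a chain *covers* $(h,u)$ if

$$\begin{aligned}
h&\ge h_{o_1}-K_{o_1}, & \|u-u_{o_1}\|&\le\Lambda^{h-l(o_1)+1},\\
h&\le h_{o_m}+K_{o_m}, & \|u-u_{o_m}\|&\le\Lambda^{r(o_m)-h+1}.
\end{aligned}$$

**Selecting obstacles.** Fix the site in question. Let $\mathcal C$ be the finite set consisting of it and its ancestors after time $t_*$. By Lemma 3(a) and the Borel–Cantelli lemma, only finitely many present obstacles are centered in $\mathcal C$. Go through them in decreasing order, and *select* each one whose support misses the supports of those already selected.

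Each of these obstacles $o$ then meets a selected $\hat o$ whose order $\hat K$ is at least $K_o$. Hence $|h_o-h_{\hat o}|\le\hat K$ and $\|u_o-u_{\hat o}\|\le2\Lambda^{\hat K}$. It follows that

$$\text{the one-element chain }\hat o\text{ covers }(h_o,u)\text{ whenever }\|u-u_o\|\le\Lambda/2.\tag{B3}$$

We prove by induction on time that each $\mathsf b$-site in $\mathcal C$ has a level and is covered by a chain of selected obstacles.

**Passing a gate.** Let $(h,u')\in\mathcal C$ be a $\mathsf g$-site whose three parents in (3) are covered. Suppose that a chain covering $(h',u'-\tau)$ ends at $o$, and that one covering $(h'+1,u'-\tau)$ begins at $o'$. Then $o$ links to $o'$. Indeed, the first condition of (B2) is immediate. For the second, $i=r(o)-h'$ and $i'=h'+1-l(o')$ are nonnegative with sum $v(o,o')$, and $\|u_o-u_{o'}\|\le\Lambda^{i+1}+\Lambda^{i'+1}$.

We can therefore concatenate the three chains and erase loops. Distinct selected obstacles have disjoint supports, so the result is a chain.

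Call $o$ a *left anchor* if $h_o-K_o\le h-1$ and $\|u'-u_o\|\le\Gamma\Lambda^{h-l(o)}$. Define *right anchors* by reflection. Our chain begins with a left anchor and ends with a right anchor. Pass to a shortest consecutive subchain $o_1,\dots,o_m$ with this property. In it, only $o_1$ is a left anchor and only $o_m$ is a right anchor. Put

$$k=\min\{h-l(o_1),\ r(o_m)-h\}\ge1.$$

This subchain has gain at least $2k+1$. Since $\Gamma\le\Lambda/2$,

$$\text{it covers }(h,u)\text{ whenever }\|u-u'\|\le\Lambda^{k+1}/2.\tag{B4}$$

By reflection we may assume that $k=h-l(o_1)$. Then $K_{o_1}<k$, and $o_1$ is centered in $[h-k,h+k]\times B(u',\Gamma\Lambda^k)$.

We claim that $(h,u')$ is $k$-suspect. Let $o_j$ be the first obstacle with $r(o_j)\ge h-1$ or $\|u'-u_{o_j}\|>2\Gamma\Lambda^k$. It exists because $r(o_m)\ge h+1$. For $1<i\le j$, put $k_i=h-l(o_i)$. Since $r(o_{i-1})\le h-2$, condition (B2) gives

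$$h_{o_i}-K_{o_i}\le h-1,\qquad v_{i-1}+1\le k_i.$$

But $o_i$ is not a left anchor, so

$$\Gamma\Lambda^{k_i}<\|u'-u_{o_i}\|\le2\Gamma\Lambda^k+2\Lambda^{k_i}.$$

As $\Gamma>4$ and $\Lambda>4$, this forces $k_i\le k$. Hence $o_1,\dots,o_j$ have orders below $k$, spans inside $[h-k,h+4k]$ and positions in $B(u',3\Gamma\Lambda^k)$. They form a chain of gain at least 1.

If $r(o_j)\ge h-1$, that gain is at least $k$. Otherwise the chain travels a lateral distance greater than $\Gamma\Lambda^k$. Since $\Lambda^n/n$ increases with $n\ge1$, its size $T$ then satisfies

$$\Gamma\Lambda^k<\sum_{i<j}2\Lambda^{v_i+1}\le\frac{2\Lambda^k}k\sum_{i<j}(v_i+1)\le\frac{4T\Lambda^k}k.$$

So $T\ge\Gamma k/4$. This proves the claim.

**Passing an amplifier.** Now let $(h,u)\in\mathcal C$ be a $\mathsf b$-site. Its *sources* are the faults and $\mathsf g$-sites of sheet $h$ among itself and its ancestors. Give each fault the radius $s_0$. Give each other source the radius $s_k$, with $k$ as just constructed; the induction hypothesis applies to its parents. A source of radius $s_k$ is then $k$-suspect.

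By Lemma 1(a) with $\phi=x$ and $\varrho=3M$, every $\mathsf a$-site of sheet $h$ among these ancestors has a $24M$-tour of sources. A $\mathsf b$-site created by a fault, or by the second term of its rule in (2), therefore has a $3W$-tour. By Lemma 1(a) with $\phi=y$ and $\varrho=3$, the site $(h,u)$ has a 24-tour of such $\mathsf b$-sites, for any choice of their radii. Lemma 1(c) now gives a $\kappa$-tour of sources at $(h,u)$.

If this tour is $N$-diffuse, then $(h,u)$ is the center of a present obstacle of some order $K$. It is covered by (B3). It has level $K$, because that obstacle alone is a chain of gain $4K+1$.

Otherwise some source $(h,u')$ has a radius $s_k$ greater than $1/N$ of the weight. Then

$$\|u-u'\|\le\kappa Ns_k/2=\Lambda^{k+1}/2.$$

So $(h,u)$ is $k$-flagged. It is covered by (B3) if $k=0$ and by (B4) if $k\ge1$. The fault itself, or the subchain in (B4), gives (ii). ∎

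## Appendix C: Upper bound on correlations

Put $\theta_0=2\alpha-D=\theta-4\delta$. It is positive because $\alpha>3$ and $D\le6$.

A site $z$ is a *core site* if $\mathsf a(z)$, $\mathsf b(z)$ or $\mathsf b(z-\tau)$ equals 1 in the upper process. Each core site is within distance 1 of a $\mathsf b$-site in the same sheet. Two core sites are adjacent if they have the same $w$, their $h$ coordinates differ by at most 1, and their lateral positions differ by at most $W$. The connected components are called *clusters*.

Clusters are self-contained. By induction on time, deleting faults outside a cluster does not change $\mathsf a$ or $\mathsf b$ on it. Every cluster contains a fault.

**Lemma 5.** *There is a constant $C_1$, independent of $M$, such that for $k\ge1$ a given set of diameter at most $C_1\Lambda^{k+1}$ in $\mathbb Z^D$ meets a cluster of diameter greater than $C_1\Lambda^k$ with probability at most*

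$$C\Lambda^{-(\alpha-3)-\theta_0k}.\tag{C1}$$

*Proof.* For fixed $w$, use the metric (A1) with $\varepsilon=\gamma/3$. Put $H=\Lambda^\varepsilon$ and $s'_k=8H^{k+1}$. Whether a site is $k$-flagged is determined within distance $s_k'/4$ of it.

An $s'_k$-cell has at most $CH^{k+1}$ sheets and lateral diameter at most $C\Lambda^{k+1}$. By Lemma 3, it contains a $k$-flagged site with probability at most

$$CH^{k+1}\big(\Lambda^{-\gamma(k+1)}+\Lambda^{3k-\alpha(4k+1)}\big)\le CH^{-2(k+1)}.$$

For large $M$, Lemma 2 therefore applies to 8-tours of flagged sites, with its parameter $\gamma$ equal to 1. Set

$$N'=9(12+3\alpha)/\varepsilon,\qquad C_1=3(32N')^{1/\varepsilon}.$$

Suppose that a site $z$ of the given set lies in a cluster of diameter greater than $C_1\Lambda^k$. Follow a path in the cluster until it first leaves $B(z,C_1\Lambda^k/2)$, and replace its sites by neighboring $\mathsf b$-sites. In the metric (A1), the new path has steps at most $s'_0$, and its ends are at least $(C_1\Lambda^k/3)^\varepsilon=32N'H^k$ apart. Give each of its sites a level by Lemma 4.

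Suppose first that all these levels are below $k$. Give a site of level $k'$ the radius $s'_{k'}\le 8H^k$. Lemma 1(b) then gives an $N'$-diffuse 8-tour of rank at least $k-1$. There are at most $C\Lambda^{D(k+1)}\le C\Lambda^{12k}$ possible starting sites. By Lemma 2, this case has probability at most

$$C\Lambda^{12k}H^{-N'k/9}=C\Lambda^{-3\alpha k},$$

which is below (C1).

Suppose instead that some site has level $k'\ge k$. Use Lemma 4(ii) and Lemma 3(b), and count the possible centers of the end obstacle. This case has probability at most

$$\sum_{k'\ge k}C\Lambda^{(k+1)(d-3)}\big(\Lambda^{k+1}+k'\big)\Lambda^{3(k'+1)}\Lambda^{-3-\alpha(2k'+1)}\le C\Lambda^{d-2-\alpha-\theta_0k}.$$

Since $d\le5$, this gives (C1). ∎

In particular, all clusters are finite almost surely.

*Proof of Theorem 2(a).* Give each core site the radius $s''_k=4C_1\Lambda^{k+1}$, where $k\ge0$ is least such that its cluster has diameter at most $C_1\Lambda^{k+1}$.

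Let $E(z,0)$ be the event that $B(z,s_0''/4)$ contains a fault. For $k\ge1$, let $E(z,k)$ be the event that $z$ lies in a cluster of diameter greater than $C_1\Lambda^k$ when all faults outside $B(z,s''_k/4)$ are deleted. Since clusters are self-contained, $E(z,k)$ occurs whenever $z$ has radius $s''_k$.

Deleting faults can only shrink clusters. So (C1) bounds the probability that $E(z,k)$ occurs somewhere in a given $s''_k$-cell. The same bound holds for $k=0$, by (B1). For large $M$, Lemma 2 thus applies in $\mathbb Z^D$ to 768-tours, with $H=\Lambda$ and with $\gamma$ replaced by $\gamma''=\min\{\alpha-3,\theta_0\}/2$. Put $N''=9\theta_0/\gamma''$.

Consider 768-tours of core sites at $z$ of weight at least $R$. The probability of an $N''$-diffuse one is at most

$$\sum_{j:\ s''_{j+1}>R}\Lambda^{-\theta_0(j+1)}.\tag{C2}$$

Any other tour contains a site of some radius $s''_k\ge R/N''$ within distance $768N''s''_k$ of $z$. This has probability at most

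$$\sum_{k:\ s''_k\ge R/N''}C\Lambda^{-(\alpha-3)-\theta_0k}.\tag{C3}$$

Both sums are at most $C_MR^{-\theta_0}$. For $R=1$, both tend to zero as $M\to\infty$.

Call a site *active* if the upper process is not blank there. Every active site has a 24-tour of core sites. This is trivial for core sites, and for $\mathsf c$-sites it is Lemma 1(a) with $\phi=y$ and $\varrho=3$. Hence a site is active with probability at most $1/10$ when $M$ is large.

Suppose that a path of active sites, with steps at most $W$, leads from $z$ out of $B(z,r)$. Parts (b) and (c) of Lemma 1 turn it into a 768-tour of core sites at $z$ of weight at least $r/288$. By (C2) and (C3),

$$\Pr(\text{such a path exists})\le C_Mr^{-\theta_0}.\tag{C4}$$

Now return to the actual network. Let $Y_{z,r}$ be the symbol at $z$ when all seeds and glitches outside $B(z,r)$ are deleted. Once $t_*$ is earlier than this ball, $Y_{z,r}$ does not depend on $t_*$. It is a function of the noise variables in the ball.

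The upper process dominates both the original and the modified network, so they can disagree only at active sites. A disagreement inside $B(z,r)$ requires a disagreement at a parent. A disagreement at $z$ can therefore be traced back along a path as in (C4), and

$$\Pr(X_z\ne Y_{z,r})\le C_Mr^{-\theta_0}.$$

Consequently $X_z$ converges in probability as $t_*\to-\infty$, and the limit obeys the same bound. The limit field is a translation-equivariant function of independent, identically distributed variables, so it is invariant and mixing. Finally, $Y_{0,r}$ and $Y_{z,r}$ are independent for $r=\|z\|/3$. This gives the stated bound on correlations. ∎

## Appendix D: Lower bound on bursts

We now work with the actual network. A *hole* of a bit is a site where that bit is 0. Seeds are never holes, so a hole that is not a glitch has followed (2).

In this appendix, tours consist of glitches, each of radius 1. Their distances are measured in the maximum norm with the $y$ coordinate divided by $M$. For any fixed $\kappa'$ and large $M$, counting sequences as in Lemma 2 gives

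$$\Pr(z\text{ has a }\kappa'\text{-tour of weight }m)\le(C_{\kappa'}Mp)^m\le M^{-4m}.\tag{D1}$$

A bit is *$\kappa'$-clean* on a set if each of its holes in that set has a $\kappa'$-tour.

### 1. Holes heal

For each bit, let $e$ be its erosion direction in (2). Let $f$ be $Me_y$ for $\mathsf a$, $e_x$ for $\mathsf b$, and any one of the $(h,w)$ coordinate unit vectors for $\mathsf c$. Put $\kappa_*=19200$.

**Lemma 6.** *Fix a bit and $i\in\{-2,2\}$. Let $\partial\subset\Omega$ be finite sets of sites later than $t_*$. Suppose that for each $z\in\Omega\setminus\partial$, the four sites $z-\tau\pm e+(i\pm1)f$ lie in $\Omega$. If the bit is $\kappa'$-clean on $\partial$, then it is $192\kappa'$-clean on $\Omega$. If $\kappa'=100$, then each hole in $\Omega$ at distance at least $n$ from $\partial$ has either a 96-tour or a $\kappa_*$-tour of weight at least $n/\kappa_*$.*

*Proof.* Let $Y$ be the set of holes in $\Omega$, and let $S$ consist of those that are glitches or lie in $\partial$. If $z\in Y\setminus S$, one of the two brackets in (1) vanishes. So for one sign of $e$, both corresponding sites in the statement are holes.

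Let $\phi$ be linear, with $\phi(f)=1$, $\phi(\tau)=i$ and $\phi=0$ in the other coordinate directions. Lemma 1(a) applies with $\lambda=\varrho=3$ and gives 48-tours in $S$.

Choose the radii as in Lemma 1(c). Use the assumed tours on $\partial$, and the trivial one-point tours, which give radius 2, elsewhere. The first claim follows.

If a 48-tour avoids $\partial$, it is itself a 96-tour of glitches. If it meets $\partial$ and its root is at distance at least $n$ from $\partial$, its weight is at least $n/48$. Lemma 1(c) then gives the second alternative. ∎

Define

$$L_j=\frac W8\Big(\frac M{16}\Big)^j,\qquad n_j=\Big\lfloor\frac{L_j}{6M}\Big\rfloor.$$

Let $\mathcal G_h$ be the event that, for every $j\ge0$, no site $(h,0,u)$ with $\|u\|\le ML_j$ has a $\kappa_*$-tour of weight at least $n_j/\kappa_*$. For large $M$ there are at most $M^{3(j+3)}$ such sites, and $n_j/\kappa_*\ge j+3$. By (D1), $\Pr(\mathcal G_h)\ge1/2$.

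For $\mathsf a$ or $\mathsf b$, let $[A,A']$ denote the centered spatial rectangle in a sheet with half-width $A$ along $e$ and $A'$ along $f$. Let $|f|$ be $M$ or 1, respectively. On $\mathcal G_h$, and within lateral distance $ML_j$ of the origin, the following rule holds in sheet $(h,0)$.

> **Growth rule.** If the bit is 100-clean on $[A,A']$ at time $t$, and $A'\ge6n_j|f|$, then it is 96-clean on $[A-m,\ A'+m|f|]$ at time $t+m$, for every integer $m$ with $n_j\le m\le A$.

By iteration, it suffices to check this for $n_j\le m<2n_j$. Take a site of the later rectangle. Choose $i=-2$ if its coordinate along $f$ is nonnegative, and $i=2$ otherwise. Let $\Omega$ be its backward cone of depth $m$ under the four steps of Lemma 6, and let $\partial$ be the base of that cone. The base lies in $[A,A']$, and $\mathcal G_h$ excludes the second alternative of the lemma.

### 2. A stack of seeds makes a burst

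Suppose that each sheet $(h,0)$ with $|h|\le k$ contains a seed with $\|u\|\le W/16$, and that $\mathcal G_h$ holds for these $h$. We claim that $\mathsf b$ is 96-clean on

$$Q_j=\{|x|,|y|\le L_j,\ \ 2L_j\le t\le4L_j\}$$

in each sheet $(h,0)$ with $|h|\le k-j$.

One step after a seed, the only $\mathsf b$-holes in the square $|x|,|y|\le15W/16$ are glitches. The growth rule then gives the claim for $j=0$.

Assume the claim for $j$, and let $|h|\le k-j-1$. An $\mathsf a$-hole that is not a glitch has a $\mathsf b$-hole among the three parents in (3). So $\mathsf a$ is 100-clean on $|x|,|y|\le L_j$ at time $2L_j+1$. After $L_j/2$ more steps, it is 96-clean on

$$|x|\le L_j/2,\qquad|y|\le ML_j/2=8L_{j+1}.$$

A $\mathsf b$-hole that is not a glitch directly follows an $\mathsf a$-hole. So $\mathsf b$ is 100-clean on this rectangle one step later, at a time at most $3L_j$. Every time in $Q_{j+1}$ is between $L_{j+1}$ and $4L_{j+1}$ steps after that. The growth rule proves the claim for $j+1$. All rectangles used lie within lateral distance $ML_j$ of the origin.

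It follows that $\mathsf c$ is 100-clean on $Q_k+\tau$ in the central sheet. We extend this cube in the remaining $d-2$ directions, one at a time.

Suppose that $\mathsf c$ is $\kappa'$-clean on a cube of radius $L$ in the directions treated so far. Measure coordinates from its center, and let $\xi$ be the coordinate along a new direction $f$. A hole with $|\xi|\le2$ that is not a glitch has a hole among its parents with $\xi=0$. So $\mathsf c$ is $(\kappa'+4)$-clean where $|\xi|\le2$ and the treated coordinates are at most $L-1$ in absolute value.

Apply Lemma 6 with $i=-2$ to

$$\Omega=\{0\le\xi\le L/4,\ \ |y|,|t|\le L/2-\xi\},\qquad\partial=\Omega\cap\{\xi\le2\},$$

with the other treated coordinates within $L/4$ and the untreated ones zero. Do the same for $\xi\le0$ with $i=2$. Then $\mathsf c$ is $192(\kappa'+4)$-clean on a cube of radius $L/4$ with one more dimension.

After at most three rounds, $\mathsf c$ is $\kappa_{**}$-clean on a $D$-dimensional cube of radius $R_k=L_k/64$. Here $\kappa_{**}$ is an absolute constant, and the cube has a fixed position relative to the stack.

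### 3. Counting stacks

*Proof of Theorem 2(b).* Let $k\ge1$ be least such that $R_k\ge2r$. Then

$$k=\frac{\ln r}{\ln(M/16)}+O(1).$$

Translate the $2k+1$ seed boxes above laterally by multiples of $W$, in $h$ by multiples of $2k+1$, and arbitrarily in $w$. These translates are disjoint. At least $C_M^{-1}r^D/k$ of them have a final cube that contains $B(0,r)$. Take $t_*$ earlier than all of these.

Each seed box has at least $M^3$ sites. So each translate has a seed in all its boxes with probability at least $(qM^3/2)^{2k+1}$, independently of the others. At least one is fully seeded with probability at least

$$\tfrac12\min\Big\{1,\ C_M^{-1}\,\frac{r^D}k\,(qM^3/2)^{2k+1}\Big\}.\tag{D2}$$

Condition on the seeds and choose such a translate. The glitches are independent of this choice. Let $\mathcal F$ be the event that at most $1/10$ of the sites of $F$ have a $\kappa_{**}$-tour. By (D1) and Markov's inequality, $\Pr(\mathcal F)\ge1/2$.

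The event $\mathcal F$ and the $2k+1$ translated events $\mathcal G_h$ are all decreasing in the glitches. By Harris's inequality [22], decreasing events of independent bits are positively correlated. So all of them occur with probability at least $2^{-2k-2}$. When they do, $\mathsf c=1$ on at least $9/10$ of $F$.

Multiply (D2) by $2^{-2k-2}$, and recall that $q=M^{-\beta-\delta}$. For large $M$, the product is at least

$$C_M^{-1}\,r^{D-2(\beta-3)-4\delta}=C_M^{-1}r^{-\theta-4\delta}.$$

This bound holds for all sufficiently early $t_*$. Since $F$ is finite, it passes to the limit field. ∎
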